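# Worst-Case Burn-In of Hybrid Samplers for Ill-Posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Herbei & McKeague (2009) proved that the random-scan Metropolis (RSM) sampler is $V$-uniformly ergodic for a class of partially monotone inverse problems. For Gaussian priors and uniform increments, we find the worst-case orders of $\log V$ and of the burn-in time, in terms of the initial energy $U$ and a growth bound on the misfit. Without a prescribed growth bound, the orders are $U$ and $U/\log U$. In their oceanographic model, on a fixed grid and under their Péclet condition, burn-in from distance $R$ takes $O(R^{3/2})$ steps for all independent centred Gaussian priors on the two parameter blocks. The exponent $3/2$ is attained for a suitable boundary prior, suitable step sizes and a smooth one-parameter family of uniform currents. For first-order Markov random field priors the order is $R$.

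*Key words:* advection-diffusion, burn-in, drift function, geometric ergodicity, lower bound, random-scan Metropolis

## 1. Introduction

Geometric ergodicity bounds the error of a Markov chain started at $\phi$ by $Ce^{-cn}V(\phi)$. The guaranteed burn-in time is therefore of order $\log V(\phi)$, and much of the content of an ergodic theorem lies in the size of $V$.

Roberts & Rosenthal (1998) and Fort *et al.* (2003) gave conditions for geometric ergodicity of the random-scan random-walk Metropolis (RSM) algorithm. Herbei & McKeague (2009), henceforth HM, verified the latter conditions for inverse problems whose forward map is monotone in a block of *dominant* parameters. They applied this to the tracer inversion of McKeague *et al.* (2005). The resulting $V$ is a negative power of the posterior density, which in the tracer problem guarantees burn-in from distance $R$ in $O(R^2)$ steps. One might expect the truth to be $O(R)$. The prior is Gaussian, the likelihood can only push large dominant parameters inwards, and it has bounded influence once they are small.

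Linear return times follow from stability of a fluid limit, as in Fort *et al.* (2008). Andrieu *et al.* (2024) obtain explicit mixing bounds for Metropolis chains under smoothness and isoperimetric conditions. Lower bounds have been derived from high rejection probabilities (Brown & Jones, 2022) and from free energy barriers in growing dimension (Bandeira *et al.*, 2023). These results do not decide the present question, where the dimension is fixed and the acceptance probability is bounded below.

Our main contribution is a pair of matching bounds for Gaussian priors and uniform increments. Write $U$ for the negative log posterior density at the starting point. If the misfit grows at most like the power $\beta\ge2$ of the dominant parameters, the worst-case order of both $\log V$ and the burn-in time is
$$U^{1-1/(2\beta)}.$$
Without a prescribed growth bound, no function $\psi(U)=o(U)$ can serve as $\log V$ throughout the class of HM, although the burn-in bound improves by exactly a factor $\log U$. In the tracer model itself, the worst case over Gaussian priors, step sizes and admissible parameterizations is $R^{3/2}$. The expected linear bound does hold when the dominant parameters have a strictly diagonally dominant prior precision.

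Section 2 contains the general bounds, and section 3 treats the tracer model. Section 4 discusses the scope of the results. The condition behind the lower bounds is checked in section 5, and the trajectory analysis is in the Appendix.

## 2. Drift functions and burn-in

### 2.1. Preliminaries

Write $\phi=(x,\theta)\in\mathbb R^d$, where $x\in\mathbb R^m$ is the dominant block. Let $p$ be the posterior, whose density is positive and continuous. The RSM kernel $K$ picks a coordinate $i$ uniformly, proposes an increment uniform on $[-h_i,h_i]$, and applies the Metropolis rule. We call $h_i$ the step size. The burn-in time is
$$T(\phi)=\min\Big\{n:\sup_A|K^n(\phi,A)-p(A)|\le1/4\Big\}.$$

For $V\ge1$ with $p(V)<\infty$, the kernel is $V$-uniformly ergodic if
$$\sup_{|g|\le V}|K^ng(\phi)-p(g)|\le Ce^{-cn}V(\phi)\tag{1}$$
for all $n$ and almost all $\phi$. Wherever (1) holds, $T\le C(1+\log V)$.

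The kernel $K$ is irreducible and aperiodic, and compact sets are small (Fort *et al.*, 2003). Hence (1) holds for every $\phi$ if $V$ is continuous and $KV\le(1-c)V$ outside a compact set (Meyn & Tweedie, 1993, theorem 15.0.1).

The letters $c,C$ denote positive constants that may depend on the model and change from line to line. We write $\operatorname{abs}(x)$ for the vector $(|x_i|)$, $\mathbf 1$ for a vector of ones and $e_j$ for a coordinate vector.

### 2.2. Observation model assumptions

Let the likelihood be proportional to $e^{-\ell}$, where the *misfit* $\ell$ is continuous and non-negative.

**Assumption M.** If $|x|$ is sufficiently large and $\operatorname{abs}(x)\le\operatorname{abs}(x')$, then $\ell(x,\theta)\le\ell(x',\theta)$ for all $\theta$.

An *envelope* is a continuous function $\Psi$ on $[1,\infty)$ such that $\Psi(1)=1$ and $\Psi(r)/r^2$ is non-decreasing. Its inverse $\rho$ satisfies
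$$\rho(\kappa u)\le\sqrt\kappa\,\rho(u),\qquad \kappa,u\ge1.\tag{2}$$

**Assumption G.** $\ell(x,\theta)\le C\Psi(1+|x|)$ for an envelope $\Psi$.

Assumptions B–D of HM imply M, and imply G for some envelope. Here their assumption C is read with $\theta$ held fixed, which is how they use and verify it. Conversely, M and G give B–D on taking a single observation equal to zero, with standard normal error and forward map $\sqrt{2\ell}$.

### 2.3. Prior model assumptions

**Assumption P.** Under the prior, $x$ and $\theta$ are independent centred Gaussian vectors with positive definite precision matrices $Q$ and $Q'$.

Such priors satisfy assumption E of HM, by (3) below. Define the *energy*
$$U(\phi)=10+\ell(x,\theta)+\tfrac12x^TQx+\tfrac12\theta^TQ'\theta,$$
so that $p\propto e^{-U}$ and $\log U>2$.

### 2.4. Upper bounds

**Lemma 1.** *Under assumptions M, G and P, there are $c,R_0>0$ with the following properties, where $p_0=1/(4d)$.*

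(a) *If $|x|\ge R_0$, then with probability at least $p_0$ the next step lowers both $U$ and $x^TQx$ by at least $c|x|$.*

(b) *If $|\theta|\ge R_0\Psi(1+|x|)$, then with probability at least $p_0$ the next step lowers both $U$ and $\theta^TQ'\theta$ by at least $c|\theta|$.*

*Proof.* Some index $i$ has $x_i(Qx)_i\ge c|x|^2$. Both factors are $O(|x|)$, so
$$|x_i|\ge c|x|,\qquad \operatorname{sign}(x_i)(Qx)_i\ge c|x|.\tag{3}$$
With probability $p_0$ the proposal moves $x_i$ towards zero by at least $h_i/2$. For large $|x|$ this lowers $x^TQx$ by $c|x|$ and does not raise $\ell$, so it is accepted. The same argument applies to $\theta$, except that $\ell$ may rise by at most $C|\theta|/R_0$. Take $R_0$ large. ∎

**Theorem 1.** *Suppose assumptions M, G and P hold.*

(a) *$K$ is $V$-uniformly ergodic for some $V$ with $\log V\asymp U/\rho(\sqrt U)$.*

(b) *$T\le CU/\{\rho(\sqrt U)+\log U\}$.*

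(c) *If $Q_{ii}>\sum_{j\ne i}|Q_{ij}|$ for every $i$, then one can take $\log V\asymp1+|\phi|$, and $T\asymp1+|\phi|$.*

*Proof.* (a) We refine the drift calculation of Fort *et al.* (2003). If $|\theta|\ge R_0\Psi(1+|x|)$, then $U\le C|\theta|^2$. Otherwise $U\le C\Psi(1+|x|)^2$, and (2) gives $1+|x|\ge c\rho(\sqrt U)$. In both cases, for large $U$, lemma 1 shows that $U$ falls by at least $c\rho(\sqrt U)$ with probability at least $p_0$.

Put $V=e^{\psi(U)}$, where $\psi(u)=\int_1^u dv/\rho(\sqrt v)$. The function $\psi$ is concave, $\psi'$ decreases from 1 to 0, and $\psi(U)\asymp U/\rho(\sqrt U)$ by (2). A proposal raising $U$ by $t$ is accepted with probability $e^{-t}$, and
$$e^{-t}(e^{\psi'(U)t}-1)\le\psi'(U).$$
A fall of $c\rho(\sqrt U)$ lowers $\psi(U)$ by at least $c$. Thus, for large $U$,
$$KV/V\le1+\psi'(U)-p_0(1-e^{-c}),$$
which gives the drift condition.

(b) In view of (a), it suffices to show $T\le CU/\log U$. We claim that for $U=U(\phi)$ above some level $u_0$ there is an integer $n(\phi)\ge1$ with
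$$E_\phi U(\phi_{n(\phi)})\le U-c\,n(\phi)\log U.\tag{4}$$
The positive part of each energy increment has mean at most $\sup_t te^{-t}<1$. Fix a small $c_0>0$. If $|x|\ge c_0\log U$, lemma 1(a) gives (4) with $n(\phi)=1$.

Suppose $|x|<c_0\log U$. Each move in lemma 1(a) lowers $(x^TQx)^{1/2}$ by a constant, so at most $Cc_0\log U$ consecutive such moves bring $|x|$ below $R_0$. At that point either the energy has halved, or $|\theta|\ge c\sqrt U$ and lemma 1(b) applies. Take $n(\phi)=\lceil Cc_0\log U\rceil+1$. For small $c_0$ and large $U$, the energy decrements total at least $c\sqrt U$ with probability at least $p_0^{n(\phi)}\ge U^{-1/4}$. The mean change is then at most $n(\phi)-cU^{1/4}$, which proves (4).

The function $u/\log u$ is concave on $[10,\infty)$, with derivative at least $1/(2\log u)$. By (4), $U/\log U$ falls in mean by at least $c\,n(\phi)$ over such a block of steps. Concatenating blocks shows that the hitting time of $\{U\le u_0\}$ has mean at most $CU/\log U$. Convergence from this compact set is uniform by (a). Markov's inequality and the strong Markov property complete the proof.

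(c) As in the appendix of HM, we look at the largest coordinates. By diagonal dominance, there is $\kappa<1$ such that (3) holds for *every* $i$ with $|x_i|\ge\kappa|x|_\infty$. For these $i$ and large $|x|$, all inward proposals are accepted. An outward proposal of length $t$ is accepted with probability at most $e^{-ct|x|}$. The other coordinates contribute $o(Z)$ to $Z=\sum_ie^{|x_i|}$, before and after a step. Hence $KZ\le(1-c)Z$ for large $|x|$, uniformly in $\theta$.

Thus $S=\log Z$ has bounded increments, with mean at most $-c$ when $S\ge S_0$. Given $\epsilon>0$, choose $S_1$ and a convex $C^2$ function $\chi$ that vanishes below $S_0$, has slope 1 above $S_1$, and satisfies $\chi''\le\epsilon$. The mean increment of $\chi(S)$ is at most $-c\chi'(S)+C\epsilon$.

The increments of $\Theta=(\theta^TQ'\theta)^{1/2}$ are bounded. On $\{S\le S_1\}$ the misfit is bounded, so a proposal raising $\Theta$ by $t$ is accepted with probability $O(e^{-t\Theta})$. By lemma 1(b), the mean increment of $\Theta$ on this set is at most $-c$ for large $\Theta$, with $c$ independent of $S_1$.

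Take $\kappa_1$ large and then $\epsilon$ small. The function $\Lambda=1+\kappa_1\chi(S)+\Theta\asymp1+|\phi|$ has bounded increments, with mean at most $-c$ outside a compact set. So $V=e^{\kappa_2\Lambda}$ satisfies the drift condition for small $\kappa_2$. The lower bound on $T$ holds because the steps are bounded. ∎

### 2.5. A slow sampler

The proof of part (a) suggests what a slow trajectory must do. With $|\theta|\asymp R$, the dominant block must remain at the smallest height at which the likelihood can obstruct $\theta$. Since $x$ would descend if $\theta$ were fixed, the motion of $\theta$ has to hold it up. The following condition makes this possible.

**Assumption L.** The $m\times m$ matrix $Q_0$ is positive semidefinite. Its null space is the range of an $m\times3$ matrix $B=\binom{I_3}{A}$ with $B\mathbf 1=\mathbf 1$. For some $a>0$, there are matrices $G_\gamma$ with positive entries, depending smoothly on $\gamma$ in an $\mathbb R^3$-neighbourhood of the triangle
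$$\mathcal T=\{\gamma:\gamma\cdot\mathbf 1=a,\ \gamma\ge-a\mathbf 1\},$$
such that
$$B^TG_\gamma^TG_\gamma\mathbf 1=\gamma.\tag{5}$$

A prior that is stiff with respect to $Q_0$ acts as a lever. The misfit $\frac12|G_\gamma x|^2$ presses every coordinate of $x=\mathbf 1$ downwards, but the force transmitted to the first three is $-\gamma$, which can have upward components.

We now define a loop in $\gamma$. For $t\in\mathbb R^3$ put $\tau_j(t)=(t_1+t_2+t_3-t_j)/2$, with $\tau_4=\tau_1$. For $j=1,2,3$, define vectors $\gamma_k$ and affine functions $g_k$ by
$$\begin{aligned}
\gamma_{2j-2}&=a(4e_j-\mathbf 1),&\qquad g_{2j-2}&=1+2\tau_{j+1}-\tau_j,\\
\gamma_{2j-1}&=a(\mathbf 1-2e_j),&\qquad g_{2j-1}&=\tau_j,
\end{aligned}\tag{6}$$
and extend them with period 6 in $k$. Then $\gamma_k\in\mathcal T$, and $g_k(t)=\alpha_k+\nu_k\cdot t$ with $\nu_k\cdot\mathbf 1=1$.

Let $0<\eta<\delta\le1/10$ be small. Take the piecewise linear function with values
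$$\gamma_k\ \text{ at }s=2k,\qquad \gamma_k+\delta(1+2\eta\alpha_k)\nu_k\ \text{ at }s=2k+1,$$
and convolve it with a smooth symmetric probability density supported on $[-\delta,\delta]$. Call the result $\gamma(s)$. It is smooth, has period 12, and lies within $O(\delta)$ of $\mathcal T$.

We use the precision matrix
$$Q=\eta^{-2}Q_0+\delta I.\tag{7}$$
The first three coordinates of $x$ have step size 1. The others have step size $2+\|A\|_\infty$, where $\|A\|_\infty$ is the largest absolute row sum. For a data vector $y$ and $R,b>0$, put
$$r=(2bR/\delta)^{1/2},\qquad N=\lfloor\eta^2R/(4b)\rfloor,$$
$$F(x,s)=\tfrac12x^TQx+\tfrac12|y-G_{\gamma(s)}x|^2+\tfrac12(R-bs)^2.$$

**Assumption T.** We have $N\ge1$. There are a measurable set $\Gamma$ of values of $\theta$ and a measurable function $s:\Gamma\to\mathbb R$ such that $U(x,\theta)-F(x,s(\theta))$ is constant on $[r/2,2r]^m\times\Gamma$. From each state of this set with $-1\le s\le2N$:

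(i) the next step takes $\theta$ out of $\Gamma$, or changes $s$ by more than $\delta$, with probability at most $e^{-r}$;

(ii) with probability at least $1/(12d)$, the next proposal keeps $\theta$ in $\Gamma$ and increases $s$ by an amount in $[\delta/2,\delta]$.

**Proposition 1.** *Suppose assumption L holds, and fix $y$ and $d$. If $\delta$ is small enough, and $\eta$ is small enough given $\delta$, there are $c,r_1>0$ with the following property. Whenever assumption T holds with $r\ge r_1$, and the chain starts with $|x-r\mathbf 1|\le1$, $\theta\in\Gamma$ and $-\delta\le s(\theta)\le0$,*
$$P\{\theta_n\in\Gamma\text{ and }-1\le s(\theta_n)\le2N\text{ for all }n\le cNr\}\ge(1-e^{-cr})^N.$$

The proof is in the Appendix.

### 2.6. Lower bounds

**Theorem 2.** *For every envelope $\Psi$, there are a model satisfying assumptions M, G and P and a choice of step sizes with the following properties.*

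(a) *If $K$ is $V$-uniformly ergodic, then for some $c>0$ we have $\log V\ge cU/\rho(\sqrt U)$ on sets of positive measure arbitrarily far from the origin.*

(b) *$T\ge cU/\{\rho(\sqrt U)+\log U\}$ on sets of positive measure arbitrarily far from the origin.*

*The prior on $x$ can be taken to be a second-order Gaussian Markov random field on a $7\times7$ lattice, and that on $\theta$ to be standard normal on $\mathbb R^3$.*

*Proof.* Take $Q_0$ and $G_\gamma$ from proposition 2 in section 5. Set $y=0$, fix $\delta,\eta$ as in proposition 1, and give $\theta$ step sizes $3/2$. For each large $R=4^j$, let
$$\bar r=\rho(R)\quad(j\text{ even}),\qquad \bar r=\rho(R)+C_0\log R\quad(j\text{ odd}),$$
where $C_0$ is a large constant. Then $\bar r\le2\sqrt R$. Put $q=\lfloor4R/(\delta\bar r)^2\rfloor\ge100$ and $b=2/(\delta q)$. This gives $\bar r\le r\le2\bar r$ and $N\asymp R^2/r^2$.

*The track.* Call a self-avoiding lattice path induced if only consecutive vertices are adjacent. By snaking along alternate rows, choose an induced path in $\mathbb Z^2$ from the origin, with $q-2$ edges and diameter $O(\sqrt q)$. Follow it in the plane $\theta_1=R$, take two steps down to $\theta_1=R-2$, follow it backwards, take two more steps down, and so on.

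This gives an induced path $\xi_0,\xi_1,\dots$ in $\mathbb Z^3$, which we stop at index $\lceil2N/\delta\rceil+1$. Let $\Gamma_k$ be the closed cube of side $1/4$ centred at $\xi_k$, and let $\Gamma=\bigcup_k\Gamma_k$. On $\Gamma_k$ we have $\theta_1=R-b\delta k+O(1)$, and the other coordinates are $O(\sqrt R)$. Therefore
$$|\theta|^2=(R-b\delta k)^2+O(R),\qquad 0.9R\le|\theta|\le1.1R.$$

*The likelihood.* On $\Gamma_k$, set $s(\theta)=\delta k$ and
$$W(\theta)=C_1R+\tfrac12(R-b\delta k)^2-\tfrac12|\theta|^2.$$
For large $C_1$ this lies in $[0,2C_1R]$. On the *plateau*, consisting of points whose sup-norm distance from $\Gamma$ lies in $[e^{-R},2]$, set $s=0$ and $W=3C_1R$. These closed sets, over all $j$, are disjoint and locally finite. By Tietze's theorem, $s$ and $W$ extend continuously to $\mathbb R^3$ with $W\ge0$. Define
$$\ell(x,\theta)=\tfrac12|G_{\gamma(s(\theta))}\operatorname{abs}(x)|^2+\min\{3C_1\Psi(1+|x|),W(\theta)\}.$$
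Assumptions M and G clearly hold.

*Assumption T.* For $x\in[r/2,2r]^{49}$ we have $\Psi(1+|x|)\ge R$. The minimum above therefore equals $W$ on $\Gamma$ and on the plateau, and $U-F$ is constant over $\Gamma$.

A proposal from $\Gamma_k$ can reach no other cube except $\Gamma_{k\pm1}$. It lands in $\Gamma_{k+1}$ with probability $1/(12d)$, and between $\Gamma$ and the plateau with probability $O(e^{-R})$. If it lands on the plateau, then $W$ rises by at least $C_1R$, while the other terms of $U$ change by $O(R+r^2)=O(R)$. For large $C_1$ it is accepted with probability at most $e^{-R}$. Thus (i) and (ii) hold.

*Conclusion.* Start with $|x-r\mathbf 1|\le1$ and $\theta\in\Gamma_0$. Then $U\asymp R^2$ and $\rho(\sqrt U)\asymp\rho(R)$. Let $\mathcal A=\{|\theta|\ge R/2\}$. Since the likelihood is bounded, $p(\mathcal A)\le Ce^{-R^2/10}$. At time $n=\lfloor cNr\rfloor\asymp R^2/r$, proposition 1 gives
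$$K^n(\phi,\mathcal A)\ge(1-e^{-cr})^N\ge2^{-N}.$$
As $N=o(R^2)$, the left side of (1) is at least $2^{-N-1}$. Since $r\to\infty$, it follows that for large $R$ and almost all these starting points,
$$\log V(\phi)\ge cn-(N+1)\log2-C\ge c'R^2/r.$$
Even $j$ gives (a). For odd $j$ and large $C_0$ we have $Ne^{-cr}\to0$, so $K^n(\phi,\mathcal A)\to1$. Total variation distance to $p$ is non-increasing, so $T(\phi)>n$, which gives (b). ∎

Given any function $\psi(u)=o(u)$, we can choose $\Psi$ growing so fast that $\psi(u)=o(u/\rho(\sqrt u))$. Hence $V=e^{\psi(U)}$ fails for some model covered by theorem 1 of HM.

## 3. Application

Consider a rectangular grid with mesh sizes $\Delta_1,\Delta_2$ and $m$ boundary sites, corners excluded. The tracer concentration $\mathcal C$ equals $\operatorname{abs}(x)$ on the boundary. At interior sites it satisfies
$$\sum_{j=1}^2\big(k_jD_j^{(2)}\mathcal C-v_jD_j\mathcal C\big)=\lambda\mathcal C.\tag{8}$$
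Here $D_j$ and $D_j^{(2)}$ are the usual centred first and second difference quotients, and $\lambda>0$ is known. The data are values of $\mathcal C$ at a non-empty set of interior sites, with independent $N(0,\sigma^2)$ errors.

We call a parameterization of the diffusivities $k_j$ and velocity fields $v_j$ by $\theta$ *admissible* if it is continuous and meets the uniform Péclet condition of HM:
$$\sup\Delta_j|v_j|/k_j<2,\qquad \inf k_j>0,\qquad k_1\asymp k_2.$$
Their propositions 1 and 2 show that $\mathcal C$ is then obtained from $\operatorname{abs}(x)$ by a non-negative matrix, continuous in $\theta$, with row sums at most 1. They also show that every interior value tends to infinity with $|x|$, uniformly in $\theta$. Thus assumptions M and G hold with $\Psi(r)=r^2$.

Put $T^*(R)=\sup_{|\phi|\le R}T(\phi)$ for $R\ge1$.

**Theorem 3.** *Fix a grid with at least three interior sites, a non-empty set of interior observation sites, the data, $\sigma$ and $\lambda$.*

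(a) *For every admissible parameterization, every prior satisfying assumption P and all step sizes, $K$ is $V$-uniformly ergodic with $\log V\asymp1+|\phi|^{3/2}$. In particular, $T^*(R)=O(R^{3/2})$.*

(b) *Suppose in addition that $x$ has the first-order prior of HM, with density proportional to $\exp\{-\delta_1\sum_{l\sim l'}(x_l-x_{l'})^2-\delta_2|x|^2\}$ and $\delta_1,\delta_2>0$. Then one can take $\log V\asymp1+|\phi|$, and $T^*(R)\asymp R$.*

(c) *There are a centred Gaussian prior on $x$, step sizes, and an admissible parameterization by one independent standard normal parameter $\theta$, for which*
$$T^*(R)\asymp R^{3/2}.$$
*For this sampler, (1) fails for every $V$ with $\log V=o(|\phi|^{3/2})$. The coefficients in (8) can be taken constant in space, smooth and periodic in $\theta$, with $k_1=k_2$ and arbitrarily small Péclet numbers.*

*Proof.* We have $U\asymp1+|\phi|^2$ and $\rho(\sqrt U)=U^{1/4}$. Parts (a) and (b) follow from parts (a) and (c) of theorem 1.

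For (c), divide the data and the forward map by $\sigma$. Proposition 3 in section 5 supplies $Q_0$ and forward matrices $G_\gamma$ satisfying assumption L. They arise from spatially constant coefficients with $k_1=k_2$ and arbitrarily small Péclet numbers. Use the prior (7) and the step sizes of section 2.5. Give $\theta$ step size $\delta$, and assign to it the coefficients belonging to $\gamma(-\theta)$. This parameterization is smooth, periodic and admissible.

Let $R$ be a large multiple of 12. Assumption T holds with $b=1$, $\Gamma=\mathbb R$ and $s(\theta)=R-\theta$. Here $r=(2R/\delta)^{1/2}$ and $N\asymp R$. Start from any point with $|x-r\mathbf 1|\le1$ and $R\le\theta\le R+\delta$. By proposition 1, $\theta$ stays above $R/2$ for $cR^{3/2}$ steps with probability tending to one, whereas $p(\theta\ge R/2)\to0$. These starting points have $|\phi|\asymp R$ and form a set of positive measure. This gives the lower bounds on both $T^*$ and $V$. ∎

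### 3.1. Remark

The exponent has a simple interpretation. At $\theta\approx R$, the prior pulls on $\theta$ with force $R$. Boundary values of size $\sqrt R$ give a misfit of order $R$, just enough to resist this pull. Each unit of progress in $\theta$ must then wait about $\sqrt R$ steps for the boundary values to change shape. The energy it releases keeps them from falling, so the wait recurs of order $R$ times.

## 4. Discussion

Under the assumptions of HM, all Gaussian priors give the same qualitative conclusion. Theorems 1 and 2 separate them quantitatively. A first-order field on the dominant block gives linear burn-in for every likelihood satisfying M and G. A second-order field can give burn-in of order $U/\{\rho(\sqrt U)+\log U\}$, the largest possible.

The lower bounds are worst-case statements. They use unequal step sizes and a designed dependence on $\theta$, and in theorem 3(c) the boundary prior is also designed. We do not claim that typical smooth priors are slow. All results concern distant starts in a fixed model, and say nothing about how the constants depend on the mesh or the noise level. We have not treated subquadratic envelopes or unbounded increments.

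## 5. Checking assumptions

We verify assumption L in the two cases used above. The first is the thin-plate intrinsic field; see Rue & Held (2005) for such priors.

**Proposition 2.** *On the lattice $\{-2,\dots,4\}^2$, let $x^TQ_0x$ be the sum of squares of all pure and mixed second differences that fit in the lattice, with the mixed ones counted twice. Then assumption L holds with $a=1$ and row vectors $G_\gamma$.*

*Proof.* The null space consists of the affine functions. List the sites $(0,0),(1,0),(0,1)$ first. The row of $B$ at site $(i,j)$ is then $(1-i-j,i,j)$.

For $\gamma=(\gamma^1,\gamma^2,\gamma^3)$ near $\mathcal T$, the point $(\gamma^2,\gamma^3)/(\gamma\cdot\mathbf 1)$ lies in $(-2,4)^2$. It is the mean of a unique exponential tilt $\pi_\gamma$ of the uniform distribution on the lattice, and $\pi_\gamma$ is positive and smooth in $\gamma$. Thus $B^T\pi_\gamma=\gamma/(\gamma\cdot\mathbf 1)$, and $G_\gamma=(\gamma\cdot\mathbf 1)^{1/2}\pi_\gamma^T$ satisfies (5). ∎

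**Proposition 3.** *In the setting of theorem 3, assumption L holds for some $Q_0$, with each $\sigma G_\gamma$ the boundary-to-observation matrix of (8). The coefficients depend smoothly on $\gamma$ and are constant in space, with $k_1=k_2$ and Péclet numbers below any prescribed positive bound.*

*Proof.* Put $k_1=k_2=\lambda/\epsilon$ and $v_j=-\lambda\beta_j/\epsilon$, where $\beta\in\mathbb R^2$. Equation (8) becomes
$$\sum_j(D_j^{(2)}+\beta_jD_j)\mathcal C=\epsilon\mathcal C.$$
Let $\sigma G(\epsilon,\beta)$ be its boundary-to-observation matrix. At $(0,0)$ the rows are discrete harmonic measures, so $G$ is smooth with positive entries near $(0,0)$. Put $P=G^TG\mathbf 1$.

Let $X_1,X_2$ be the coordinate functions of the grid. Let $\omega$ solve $\sum_jD_j^{(2)}\omega=-1$ with zero boundary values, so that $\omega>0$ in the interior. To first order in $(\epsilon,\beta)$, the solution with boundary data $\mathbf 1$ is $1-\epsilon\omega$. For $\epsilon=0$, the solution with boundary data $X_j$ is $X_j+\beta_j\omega+O(|\beta|^2)$. Regarding the $X_j$ as boundary vectors, the map
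$$\Phi(\epsilon,\beta)=(P\cdot\mathbf 1,\ P\cdot X_1,\ P\cdot X_2)$$
therefore has a triangular Jacobian at the origin, with diagonal $(-2,1,1)\,\sigma^{-2}\sum_{\rm obs}\omega$.

The Jacobian is still invertible at $(\epsilon_0,0)$ for a small $\epsilon_0>0$. At this point put $a=P\cdot\mathbf 1$, and subtract constants from the $X_j$ so that $\Phi(\epsilon_0,0)=(a,0,0)$.

At $(\epsilon_0,0)$, the vector $P$ and its three partial derivatives span a space of dimension at most 4. Restriction to some four boundary sites is injective on this space. We may therefore replace $X_1,X_2$ by vectors supported on those sites, without changing the value or the Jacobian of $\Phi$ at $(\epsilon_0,0)$. Let $X$ be the $m\times2$ matrix with these columns. Since $m\ge8$, we can list three other boundary sites first.

Let $B_0$ be any $m\times3$ matrix with top block $I_3$ and $B_0\mathbf 1=\mathbf 1$. Let the rows of the $2\times3$ matrix $J$ be an orthonormal basis of $\mathbf 1^\perp$. For $\kappa>0$, the matrix $B=B_0+\kappa XJ$ also has top block $I_3$ and satisfies $B\mathbf 1=\mathbf 1$. Equation (5), namely $B^TP=\gamma$, is equivalent to
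$$\Phi(\epsilon,\beta)+\kappa^{-1}(0,JB_0^TP)=(\gamma\cdot\mathbf 1,\ \kappa^{-1}J\gamma).$$
By the implicit function theorem, this has a smooth solution $(\epsilon,\beta)$ near $(\epsilon_0,0)$ whenever $\kappa^{-1}$ is near zero and the right side is near $(a,0,0)$. For large $\kappa$, this covers all $\gamma$ in a neighbourhood of $\mathcal T$. Increasing $\kappa$ and shrinking the neighbourhood makes the Péclet numbers $\Delta_j|\beta_j|$ as small as desired. Finally, let $Q_0$ be the orthogonal projection onto the orthogonal complement of the range of $B$. ∎

## References

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**. arXiv:2211.08959.

Bandeira, A. S., Maillard, A., Nickl, R. & Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philos. Trans. Roy. Soc. A* **381**. arXiv:2209.02001.

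Brown, A. & Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Fort, G. (2007). Fluid limit-based tuning of some hybrid MCMC samplers. Preprint.

Fort, G., Meyn, S., Moulines, E. & Priouret, P. (2008). The ODE method for stability of skip-free Markov chains with applications to MCMC. *Ann. Appl. Probab.* **18**, 664–707.

Fort, G., Moulines, E., Roberts, G. O. & Rosenthal, J. S. (2003). On the geometric ergodicity of hybrid samplers. *J. Appl. Probab.* **40**, 123–146.

Herbei, R. & McKeague, I. W. (2009). Hybrid samplers for ill-posed inverse problems. *Scand. J. Statist.* **36**, 839–853.

Kumar, P. R. & Seidman, T. I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Trans. Automat. Control* **35**, 289–298.

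McKeague, I. W., Nicholls, G. K., Speer, K. G. & Herbei, R. (2005). Statistical inversion of South Atlantic circulation in an abyssal neutral density layer. *J. Mar. Res.* **63**, 683–704.

Meyn, S. P. & Tweedie, R. L. (1993). *Markov chains and stochastic stability*. Springer, London.

Roberts, G. O. & Rosenthal, J. S. (1998). Two convergence properties of hybrid samplers. *Ann. Appl. Probab.* **8**, 397–407.

Rue, H. & Held, L. (2005). *Gaussian Markov random fields*. Chapman & Hall, London.

## Appendix

Here we prove proposition 1. Far in the tails, each coordinate moves at a fixed mean speed against the sign of its partial derivative. This is the fluid-limit viewpoint of Fort (2007) and Fort *et al.* (2008). The idea that switching among stable regimes can prevent a return is familiar from queueing networks (Kumar & Seidman, 1990). We use no results from these papers.

Constants in $O(\cdot)$ depend only on $y$, $d$ and the objects in assumption L. We choose $\delta$ small, then $\eta$ small, then $r$ large. Put $\mu=1/40$ and $v=1/(4d)$.

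**Step 1: coordinates and derivatives.** Split $x=(z,\tilde x)$ with $z\in\mathbb R^3$, and define $t$ and $w$ by
$$z=r(\mathbf 1+\eta t),\qquad w=\tilde x-Az.$$
Then $x=Bz+(0,w)$, so $x^TQ_0x=w^THw=:\|w\|^2$ for a positive definite matrix $H$.

Let $\tilde P_k$ consist of the last $m-3$ entries of $G_{\gamma_k}^TG_{\gamma_k}\mathbf 1$. Put
$$w_k=-\eta^2rH^{-1}\tilde P_k,\qquad M=1+\max_k\|H^{-1}\tilde P_k\|.$$
We work in the region
$$\mathcal W=\{x:\ |t|_\infty\le2,\ \|w\|\le3M\eta^2r\}.$$
There $x=r\{\mathbf 1+\eta Bt+O(\eta^2)\}$, so $x$ and all proposals from it lie in $[r/2,2r]^m$.

If $2k-4\delta\le s\le2k+1+3\delta$, then $\gamma(s)=\gamma_k+O(\delta)$. Writing $\zeta=\eta^{-2}H(w-w_k)$ and using (5), we obtain
$$\nabla_{\tilde x}F=\zeta+O(\delta r),\qquad \nabla_zF=r\gamma_k-A^T\zeta+O(\delta r).\tag{9}$$
Along a single proposal for $x$, these gradients change by $O(\eta^{-2})$, which is negligible.

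Again by (5),
$$\tfrac12|G_\gamma x|^2=r^2\{\tfrac12\gamma\cdot\mathbf 1+\eta\gamma\cdot t+O(\eta^2)\},$$
and the $\gamma$-derivative of the remainder obeys the same bound. The term involving $y$ has $s$-derivative $O(r)$. Moreover $bR=\delta r^2/2$, and $|bs|\le\eta^2R$ for $-1\le s\le2N$. In that range,
$$r^{-2}\partial_sF=\tfrac12\dot\gamma\cdot\mathbf 1+\eta\dot\gamma\cdot t-\tfrac12\delta+O(\eta^2).$$
Before smoothing, the right side is $\delta\eta g_k(t)+O(\eta^2)$ on $(2k,2k+1)$, and $-\delta+O(\eta)$ on $(2k+1,2k+2)$. Smoothing averages neighbouring values, with weight at least $1/2$ on the interval containing $s$. Put $f=\delta\eta\mu r^2/2$. For $x\in\mathcal W$ and $s$ in the above range, we conclude that
$$\begin{aligned}
\partial_sF&\le-f&&\text{on }[2k+1,2k+2],\\
\partial_sF&\ge f&&\text{on }[2k+\delta,2k+1-\delta],\text{ if }g_k(t)\ge\mu,\\
\partial_sF&\le-f&&\text{on }[2k-1,2k+2],\text{ if }g_k(t)\le-\mu.
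\end{aligned}\tag{10}$$

**Step 2: stages.** For $0\le k<N$, stage $k$ runs from the first time that $s\ge2k-\delta$ to the first time that $s\ge2k+2-\delta$.

Let $u_k=-\operatorname{sign}(\gamma_k)$, componentwise. By (6), motion of $t$ along $u_{2j-2}$ increases $\tau_j$ at unit rate, and motion along $u_{2j-1}$ decreases it at unit rate. The other two $\tau_i$ are unchanged. In each case, $g_k$ decreases at unit rate along $u_k$.

Count time $n$ from the start of the stage. Call the stage *successful* if it ends and the following hold.

- Throughout the stage, $x\in\mathcal W$, $\theta\in\Gamma$, $2k-1\le s\le2k+2$, and
$$t_n=t_0+\frac{vn}{\eta r}u_k+O(\eta).\tag{11}$$
- At its end, $|g_k(t)|\le3\mu$ and $\|w\|\le M\eta^2r$.

The constant in (11) is the one obtained in step 5. It is the same for all stages.

Suppose all earlier stages were successful. Each $\tau_j$ starts near zero, and $|\tau_j|\le3\mu$ after each stage numbered $2j-1$ modulo 6. It changes by $O(\eta)$ in the next four stages, so $|\tau_j|\le4\mu$ until its next increase begins.

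An even stage therefore starts with $|g_k-1|\le12\mu$. If successful, it ends with $\tau_j=1+2\tau_{j+1}-g_k$ within $11\mu$ of 1, and this is the initial value of $g_{k+1}$. So errors do not accumulate, and the current stage starts with
$$0.7\le g_k(t_0)\le1.3,\qquad \|w\|\le M\eta^2r,\qquad 2k-\delta\le s\le2k.\tag{12}$$
These bounds also show that, as long as (11) holds and $g_k\ge-3\mu$,
$$|t|_\infty\le\sum_i|\tau_i|\le1+19\mu+O(\eta)<3/2.\tag{13}$$

By (11) and (12), a successful stage lasts at least $\eta r/(2v)$ steps. By the strong Markov property, it remains to show that the current stage succeeds with conditional probability at least $1-e^{-cr}$.

**Step 3: a regular event.** Realize the Metropolis rule by accepting when the energy increase is at most an independent standard exponential variable. Put $L=\lfloor\eta^3r\rfloor$ and $n_*=\lceil2\eta r/v\rceil$. A *window* is a run of $L$ consecutive steps.

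Stop the chain at the end of the stage, at time $n_*$, or on leaving $\{x\in\mathcal W,\ \theta\in\Gamma,\ s\ge2k-1\}$, whichever is first. By the Azuma–Hoeffding inequality and a union bound, the following hold up to this time with probability at least $1-e^{-cr}$, where $c$ may depend on $\delta$ and $\eta$.

1. All the exponential variables are at most $\eta^2r$.
2. In every window, for each coordinate $x_i$ and each direction, the proposed lengths sum to within $\eta vh_iL$ of $vh_iL$.
3. No step of the kind in assumption T(i) occurs, and every window contains at least $L/(24d)$ proposals of the kind in T(ii).

The rest of the argument is deterministic on this event.

Suppose $\partial F/\partial x_i$ has constant sign and modulus at least $\delta r$ throughout a window. Then all downhill proposals for $x_i$ are accepted, and each accepted uphill proposal has length at most $\eta^2/\delta\le\eta$. The displacement over the window is therefore
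$$\Delta x_i=-\operatorname{sign}(\partial F/\partial x_i)\{vh_i+O(\eta)\}L.\tag{14}$$
In any window, $|\Delta x_i|\le(1+\eta)vh_iL$.

**Step 4: motion of $s$.** A move of $s$ made entirely against a slope of modulus at least $f$ has length at most $\eta^2r/f$. The total length of $n_*$ such moves is $O(\eta^2/\delta)<\delta$. All moves have length at most $\delta$, so $s$ cannot cross an interval of length $3\delta$ against such a slope. Together with (10), this gives three facts.

(a) We always have $s>2k-4\delta$.

(b) The stage cannot end before $g_k(t)$ has fallen below $\mu$.

(c) Once $s\ge2k+1+3\delta$ or $g_k(t)\le-2\mu$, the chain is stopped within $L$ steps.

To see (c), note that in the first case $s$ remains above $2k+1$. In the second, $g_k\le-\mu$ for the next $L$ steps, since $t$ changes by $O(\eta^2)$. In either case every proposal of type T(ii) is accepted, and backward moves total less than $\delta$. A full window would advance $s$ by at least $L\delta/(48d)-\delta>3$, which ends the stage.

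**Step 5: motion of $x$.** Divide the time before $s$ first reaches $2k+1+3\delta$, or the chain is stopped, into consecutive windows. By (c), at most $2L$ steps are left over. By (a), equation (9) applies in these windows.

Within a window, $\zeta$ changes by $O(\eta^{-2}L)=O(\eta r)$. If $|\zeta_i|$ initially exceeds a large constant times $\delta r$, then (14) applies to $\tilde x_i$. Its step size is $2+\|A\|_\infty$, while
$$|A\Delta z|_\infty\le(1+\eta)\|A\|_\infty vL.$$
Hence $\zeta_i\Delta w_i\le-vL|\zeta_i|$, where $\Delta w_i$ is the change in the $i$th component of $w$. The remaining components contribute $O(\delta rL)$, so
$$\zeta\cdot\Delta w\le-vL|\zeta|_1+O(\delta rL).$$
Let $D=\|w-w_k\|$, which is comparable to $\eta^2|\zeta|_1$. Then
$$\Delta(D^2)=2\eta^2\zeta\cdot\Delta w+O(L^2)\le-c_1LD+O(\delta\eta^2rL),$$
with $c_1>0$ independent of $\delta$ and $\eta$.

Thus $D$ falls by at least $c_1L/4$ in each window that starts with $D$ above a large constant times $\delta\eta^2r$. In any window it changes by $O(L)$. Initially $D\le(2M-1)\eta^2r$. It follows that $D\le2M\eta^2r$ throughout, and that $D=O(\delta\eta^2r)$ after the first $O(\eta^2r)$ steps.

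From then on $\zeta=O(\delta r)$, and (9) gives $\nabla_zF=r\gamma_k+O(\delta r)$. Every component of $\gamma_k$ has modulus at least $a$. By (14), each window moves $z$ by $L\{vu_k+O(\eta)\}$. The initial $O(\eta^2r)$ steps and the leftover steps move $t$ by only $O(\eta)$. This proves (11) up to the stopping time.

**Step 6: conclusion.** By (c), $g_k\ge-2\mu-O(\eta^2)\ge-3\mu$ throughout. Hence (13) holds. Also $\|w\|\le D+\|w_k\|\le(3M-1)\eta^2r$. So the chain is not stopped by leaving $\mathcal W$. Property 3 of the regular event and (a) exclude the other exits. It is not stopped at $n_*$ either, since (11) and (12) would then give $g_k\le-0.7+O(\eta)$.

The stage therefore ends. By (b) and (11), the final value of $g_k$ is at most $\mu+O(\eta)\le3\mu$. The stage has then lasted at least $\eta r/(2v)$ steps, so step 5 gives
$$\|w\|\le\|w_k\|+O(\delta\eta^2r)\le M\eta^2r.$$
The stage is successful, and proposition 1 follows. ∎
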